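# Worst-case approximation of rumor correction maximization in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor can be corrected by spreading the truth from seed users and by boosting other users, who then accept the truth more readily. The *Boosting Rumor Correction Maximization* (BRCM) problem asks for k boost nodes that maximize the expected number of corrected users. Its known approximation factor on general networks is data-dependent, and can be zero even for k = 2. We give a guarantee that holds for all directed networks and all influence probabilities. For every integer t ≥ 1, a randomized algorithm achieves the ratio (1−ε)(t+1)^{−3k/t} in time n^{t+O(1)}·poly(1/ε). Hence the ratio e^{−γk} is achievable in polynomial time for every constant γ > 0. This is best possible, in the sense that no polynomial-time algorithm achieves e^{−k/ω(k)} for a computable, nondecreasing, unbounded ω, unless W[1] has randomized fixed-parameter algorithms. Finally, we choose seeds and boost nodes together under one budget, losing only a further factor of essentially 1−1/e.

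*Keywords:* Rumor correction; Boost nodes; Approximation ratio; Hardness of approximation

## 1. Introduction

Once a rumor has spread through a social network, one remedy is to spread the truth after it. A campaign can recruit a few users as seeds. It can also inform other users in advance, so that they are more easily convinced by their friends. Zhang, Yang and Du [1] modeled the second measure by boost nodes and introduced the BRCM problem.

The objective f_R of this problem is not submodular. The main theorem of [1] (Theorem 3 there) places it between submodular functions f_R^- and f_R^+, and gives the ratio

$$\max\Big\{\frac{f_R^-(T,B_L^*)}{f_R(T,B_O^*)},\ \frac{f_R(T,B_U)}{f_R^+(T,B_U)}\Big\}\,(1-1/e-\varepsilon).\tag{1}$$

Here T is the seed set, B_O^* is optimal for f_R, B_L^* is optimal for f_R^-, and B_U is the solution computed for f_R^+. The lower bound counts the users that can be corrected with a single boost. The upper bound counts a path as soon as one of the boosts it needs is chosen.

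The factor (1) can vanish. Take one seed z and two paths z → a_i → r_i, i = 1, 2. Let r_1 and r_2 believe the rumor, let each edge succeed exactly when its head is boosted, and let k = 2. The optimum is 1, and f_R^- is identically zero. Every maximizer of f_R^+ takes one node from each path and corrects nobody.

It is therefore natural to ask what can be guaranteed on every instance. Our contributions are as follows.

- We give a randomized algorithm with ratio (1−ε)(t+1)^{−3k/t} and running time n^{t+O(1)}·poly(1/ε) on arbitrary directed networks (Theorems 2 and 3). It yields the ratio e^{−γk} in polynomial time for every fixed γ > 0. It can be combined with the algorithm of [1] so that the factor (1) is kept, up to 1−ε.
- We show that the exponential dependence on k is necessary (Theorem 1). Unless W[1] has randomized fixed-parameter algorithms, the constant γ cannot be replaced by any computable function decreasing to zero. Under randomized Gap-ETH, the exponent O(γ^{−1} log γ^{−1}) of our running time is optimal up to the logarithm.
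- We treat the joint choice of seeds and boost nodes, which [1] leaves as a future direction. We obtain the ratio (1−1/e−ε)(t+1)^{−3b/t}, where b is the number of boost nodes in an optimal solution, whatever the number of seeds (Theorem 4).

Section 2 discusses earlier work. Section 3 defines the problem and proves the hardness results. Section 4 presents the algorithm, Section 5 adds seed selection, and Section 6 concludes.

## 2. Background and related work

**Influence maximization and boosting.** Under the Independent Cascade model, the spread is monotone and submodular in the seed set [3], so greedy selection has ratio 1−1/e−ε [3,4]. Lin, Chen and Lui [2] introduced boost nodes. They maximize the gain over the unboosted spread, and obtain a data-dependent ratio on general graphs and an approximation scheme on bidirected trees. Both [1] and [2] use reverse sampling [5] and the sandwich strategy of Lu, Chen and Lakshmanan [6]. We know of no earlier data-independent ratio for BRCM on general networks. As in [1], our objective is the total number of corrected users, not the gain.

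**Reliability improvement.** Ke et al. [7] add k edges to increase a two-terminal reliability, and use the most reliable path as a tractable substitute. Our chains extend this idea from single edges to connection events with several boost nodes. Bhaskara et al. [8] add edges to an undirected network to increase the minimum connection probability. One of their algorithms reaches roughly β⁴/16^k when the optimum is β. They split paths at added edges and bound the pieces by products of probabilities, as we do in Lemma 4. The new ingredient here is the ordering and grouping in Lemma 5, which makes the loss per boost node arbitrarily small, even in the presence of cycles.

**Reliability estimation.** Feng, Fu and Guo [9] recently gave a fully polynomial randomized approximation scheme for directed two-terminal reliability, which we use as a subroutine. Their analysis also orders nodes roughly by reachability and splits a path at its last processed node. Appendix B shows that plain sampling can replace their scheme when the optimum is not too small.

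## 3. Model and problem formulation

### 3.1. Model

Let G = (V,E) be a directed graph with n nodes. Each edge e has rational probabilities 0 ≤ p_e ≤ p'_e ≤ 1. We are given a set R of infectious nodes and a set T of seeds. In the *Boosting Independent Cascade* model with boost set B, the seeds start active. A newly active node u has one chance to activate each out-neighbor v. It succeeds with probability p'_{uv} if v ∈ B, and p_{uv} otherwise. An infectious node that becomes active is *corrected*.

We use the standard live-edge description [1,3]. Add a source s, which cannot be boosted, with an edge of probability 1 to every seed. For C ⊆ V, the random graph G_C keeps each edge independently, with probability p'_e if its head is in C and p_e otherwise. Write u ⇝ v if there is a path from u to v. Paths are simple and may have length zero. Define

$$w_C(u,v)=\Pr[u\leadsto v\text{ in }G_C],\qquad g_C(u)=\sum_{r\in R}w_C(u,r).$$

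Both are nondecreasing in C. The expected number of corrected nodes is f_R(T,B) = g_B(s). When T is fixed we write f(B).

We need two classical inequalities for independent edges. An event is *increasing* if adding edges preserves it. The event 𝒜∘𝒜' means that 𝒜 and 𝒜' are witnessed by disjoint sets of present edges.

**Lemma 1** (Harris [10]; van den Berg and Kesten [11]). *For increasing events, Pr[𝒜∘𝒜'] ≤ Pr[𝒜]·Pr[𝒜'] ≤ Pr[𝒜∩𝒜'].*

### 3.2. Problem definition

**Definition 1.** Given G, R, T and an integer 1 ≤ k ≤ n, the BRCM problem is to maximize f(B) subject to |B| ≤ k. We denote the optimum by OPT.

By monotonicity, requiring |B| = k gives the same optimum. The problem is NP-hard [1]. We strengthen this as follows, allowing randomized algorithms that succeed with probability at least 2/3.

**Theorem 1.** *The following hold even for acyclic networks with |T| = |R| = 1.*

*(a) Let ω be computable, nondecreasing and unbounded. Unless W[1] has randomized fixed-parameter algorithms, no algorithm achieves the ratio e^{−k/ω(k)} in time φ(k)·n^{O(1)} for a computable φ.*

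*(b) For every constant ζ ∈ (0,1), no polynomial-time algorithm achieves the ratio exp(−k^{1−ζ}), unless NP ⊆ BPP.*

*(c) Under randomized Gap-ETH, no algorithm takes γ > 0 as input and achieves the ratio e^{−γk} in time φ(γ)·n^{o(1/γ)}, for any function φ.*

*(d) For every constant ζ > 0, it is NP-hard to distinguish OPT ≥ 1−ζ from OPT ≤ exp(−k^{1/25}).*

**Proof.** A *coverage instance* consists of a universe of N ≥ 2 elements, a family of subsets, and an integer d. It is *complete* if d sets cover the universe. It is *α-sound*, for 0 < α < 1, if any d sets cover at most (1−α)N elements.

*The construction.* We connect L copies of the instance in series. Create nodes z_0, …, z_L, and put T = {z_0}, R = {z_L} and k = dL. Copy j has a node for each set and each element, and the following edges:

- from z_{j−1} to every set, with p = 0 and p' = 1;
- from every set to its elements, with p = p' = 1;
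- from every element to z_j, with p = p' = ρ.

Let c_j be the number of elements covered by the boosted sets of copy j. Then

$$f(B)=\prod_{j=1}^L\psi(c_j),\qquad \psi(c)=1-(1-\rho)^c .$$

A complete instance has OPT = ψ(N)^L. Call copy j *deficient* if c_j ≤ (1−α/2)N.

In an α-sound instance, every feasible B leaves at least αL/3 copies deficient. To see this, note that at most L/(1+α/2) copies have more than (1+α/2)d boosted sets. The other copies number at least αL/(2+α) ≥ αL/3. By averaging, any b ≥ d sets cover at most (b/d)(1−α)N elements. So each of these other copies has c_j ≤ (1+α/2)(1−α)N ≤ (1−α/2)N.

Set ρ = 1/N. A deficient copy satisfies

$$\psi(N)-\psi(c_j)\ge (N-c_j)\,\rho\,(1-\rho)^{N-1}\ge \alpha/6,$$

and hence ψ(c_j) ≤ (1−α/6)ψ(N). Thus a set B with at least αL/3 deficient copies has

$$f(B)\le \psi(N)^L\exp(-\alpha^2L/18).\tag{2}$$

Consequently, an algorithm with ratio greater than exp(−α²L/18) separates complete from α-sound instances: count the deficient copies in its output.

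*Parts (a) and (b).* Multicolored Clique with κ color classes is NP-hard, and W[1]-hard with parameter κ [14]. We convert it to a coverage instance with a gadget in the style of Feige [12]. Label the vertices by distinct vectors of 𝔽_2^a, with 2^a at most twice the number of vertices. Form d = κ + κ(κ−1)/2 groups of sets. Group i has one set for each vertex of color i. Group {i,j} has one set for each edge between colors i and j.

The universe consists of at most 3d parts, each of size 2^{a+1}. Every group has a private part, contained in all sets of that group. Every ordered pair (i,j) of distinct colors has a part 𝔽_2^a × 𝔽_2. In this part, the set of a vertex v of color i contains all points (ξ, ⟨ξ,v⟩). The set of an edge in group {i,j}, whose endpoint of color i is u, contains all points (ξ, ⟨ξ,u⟩+1).

A multicolored clique gives a cover by d sets. Suppose there is no such clique, and choose d sets. If they miss a group, its private part is uncovered. Otherwise they contain exactly one set from each group, and u ≠ v for some pair (i,j). Then ⟨ξ,v⟩ = ⟨ξ,u⟩+1 for half of the vectors ξ, so a quarter of that part is uncovered. The instance is therefore α-sound with α = 1/(12d).

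The threshold in (2) is now exp(−k/(2592d³)). For (a), take the least L with ω(dL) > 2592d³. It depends only on κ, so the reduction is fixed-parameter. For (b), apply this with ω(k) = k^ζ, for which L is polynomial in d.

*Part (c).* Manurangsi [13, Corollary 2] proved the following under randomized Gap-ETH. For any constant β > 1−1/e and any function φ, no algorithm running in time φ(d)·(input size)^{o(d)} finds d sets covering βN elements of a complete instance. Take L = 1, α = 1/3 and γ = 1/(163d). By (2), a solution with ratio e^{−γk} covers more than 5N/6 elements, which proves (c).

Part (d) is proved in Appendix A. □

Part (d) shows that the difficulty is not confined to instances with a tiny optimum.

## 4. Approximation algorithm

### 4.1. Chains

Fix an integer t ≥ 1. We replace f by a product of terms, each involving at most t boost nodes.

**Definition 2.** A *t-chain* is a sequence 𝒞 = (x_1,C_1,…,x_ℓ,C_ℓ; W), with ℓ ≥ 0, where x_i ∈ C_i ⊆ V, |C_i| ≤ t, W ⊆ V and |W| < t. Put x_0 = s. Its *support* is W ∪ C_1 ∪ … ∪ C_ℓ, its *cost* is |W| + Σ|C_i|, and its *value* is

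$$\operatorname{val}(\mathcal C)=g_W(x_\ell)\prod_{i=1}^{\ell}w_{C_i}(x_{i-1},x_i).$$

We call each step from x_{i−1} to x_i a *hop*. The sets of a chain may overlap, so the size of its support is at most its cost.

### 4.2. Lower and upper bounds

**Lemma 2.** *If a t-chain 𝒞 has support B, then val(𝒞) ≤ f(B).*

**Proof.** Fix r ∈ R. In G_B, the increasing events x_{i−1} ⇝ x_i (1 ≤ i ≤ ℓ) and x_ℓ ⇝ r together imply s ⇝ r. By Lemma 1 and monotonicity,

$$w_B(s,r)\ge w_W(x_\ell,r)\prod_i w_{C_i}(x_{i-1},x_i).$$

Summing over r proves the lemma. □

The converse bound is the core of the paper.

**Lemma 3.** *For every B ⊆ V there is a t-chain 𝒞 of cost at most |B| such that f(B) ≤ (t+1)^{3|B|/t}·val(𝒞).*

We prepare its proof with two lemmas. Fix B and let q(y) = w_B(s,y).

**Lemma 4.** *Let s ∈ Y ⊆ B∪{s}, C ⊆ B and x ∈ V. Let ℰ be the event that G_B has a path from s to x all of whose nodes in B lie in Y∪C. Then*

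$$\Pr[\mathcal E]\le\sum_{y\in Y}q(y)\,w_C(y,x).$$

**Proof.** Let E' be the set of edges whose heads are outside B∖C. Let 𝒜_y be the event that y reaches x using edges of E' only. The edges of E' have the same probabilities in G_B and G_C, so Pr[𝒜_y] ≤ w_C(y,x).

Take a path witnessing ℰ, and let y be its last node in Y. The part after y uses only edges of E', and it shares no edge with the part before y. Hence ℰ is contained in the union of the events {s ⇝ y}∘𝒜_y over y ∈ Y. Apply the union bound and Lemma 1. □

Next we order B so that little is lost by reaching each node through earlier nodes only. For A ⊆ B and x ∈ B∖A, let h_A(x) be the probability that G_B has a path from s to x all of whose nodes in B lie in A∪{x}. Put H_A = Σ_{x∈B∖A} h_A(x). A path from s to a node of B∖A has a first node in B∖A. Therefore

$$q(x)\le H_A\qquad\text{for all }x\in B\setminus A.\tag{3}$$

**Lemma 5.** *The set B can be partitioned into a sequence of nonempty batches with the following property. If x lies in a batch of size σ, and A(x) is the union of the earlier batches, then*

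$$q(x)\le H_{A(x)}\le\sigma(\sigma+1)\,h_{A(x)}(x).$$

**Proof.** Start with A = ∅. While A ≠ B, sort the numbers h_A(x), x ∈ B∖A, as h^{(1)} ≥ h^{(2)} ≥ ⋯. Some index σ satisfies

$$h^{(\sigma)}\ge \frac{H_A}{\sigma(\sigma+1)}.$$

Otherwise, summing over σ and using Σ_σ 1/(σ(σ+1)) ≤ 1 would give H_A < H_A. Take the first σ nodes as the next batch, add them to A, and repeat. The first inequality of the lemma is (3). □

The loss σ(σ+1) depends on the size of the batch and not on k. Also, h_{A(x)}(x) uses no other node of the batch of x. So a large batch can be crossed by boosting just one of its nodes, and its loss is small per node. Small batches will be grouped and boosted together.

**Proof of Lemma 3.** Scan the batches in order, adding each to the current *block*. Close the block as soon as it has at least t nodes. This gives blocks V_1, …, V_J of sizes n_j ≥ t, and a possibly empty remainder W with |W| < t. Let S_j be V_j without its last batch, so that |S_j| < t. Put V_0 = {s}, n_0 = 1 and V_{<j} = V_0 ∪ … ∪ V_{j−1}.

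For x ∈ V_j with j ≥ 1, we have A(x) ⊆ V_{<j} ∪ S_j. Lemma 4, with Y = V_{<j} and C = S_j∪{x}, gives

$$h_{A(x)}(x)\le\sum_{y\in V_{<j}}q(y)\,w_{S_j\cup\{x\}}(y,x).\tag{4}$$

Lemma 4, with Y = V_{<J+1} and C = W, summed over the targets in R, gives

$$f(B)\le\sum_{y\in V_{<J+1}}q(y)\,g_W(y).\tag{5}$$

Define D(s) = 1 and

$$D(x)=\max_{y\in V_{<j}}D(y)\,w_{S_j\cup\{x\}}(y,x)\qquad(x\in V_j,\ j\ge1).$$

Thus D(x) is the product of the probabilities of a sequence of hops from s to x. The sets of these hops have size at most t and lie in distinct blocks. Appending W shows that every D(y)g_W(y) is the value of a t-chain of cost at most |B|.

Let M_0 = P_0 = 1, and for j ≥ 1 let

$$M_j=n_j(n_j+1)P_{j-1},\qquad P_j=\sum_{i=0}^{j}n_iM_i .$$

We claim that q(x) ≤ M_j D(x) for all x ∈ V_j. This holds for j = 0. For j ≥ 1, the batch of x has size at most n_j. By Lemma 5, (4) and induction,

$$q(x)\le n_j(n_j+1)\sum_{i<j}\sum_{y\in V_i}M_i\,D(y)\,w_{S_j\cup\{x\}}(y,x)\le n_j(n_j+1)P_{j-1}D(x).$$

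This proves the claim, and (5) now yields f(B) ≤ P_J·max_y D(y)g_W(y). Finally,

$$\frac{P_j}{P_{j-1}}=1+n_j^2(n_j+1)\le(n_j+1)^3\le(t+1)^{3n_j/t},$$

where the last step is Bernoulli's inequality with n_j/t ≥ 1. Since n_1+⋯+n_J ≤ |B|, we obtain P_J ≤ (t+1)^{3|B|/t}. □

The batches and blocks appear only in the analysis. The algorithm never computes them.

### 4.3. Estimation

**Lemma 6** (Feng, Fu and Guo [9, Theorem 1]). *Given a directed graph with independent rational edge probabilities, nodes u and v, and η ∈ (0,1], a randomized algorithm estimates Pr[u ⇝ v] within a factor 1±η with probability at least 3/4. Its running time is polynomial in the input size and 1/η.*

Taking the median of O(log(1/δ')) runs reduces the failure probability to δ'. We estimate w_C(u,x) for all u, all C with |C| ≤ t, and all x ∈ C. We also estimate w_W(u,r) for all u, all W with |W| < t, and all r ∈ R. There are at most 2(n+1)^{t+1} such quantities. So we can ensure that, with probability at least 1−δ, all estimates ŵ are within a factor 1±η. The sums ĝ_W(u) = Σ_r ŵ_W(u,r) then have the same accuracy.

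### 4.4. Data-independent approximation

Let F(u,b) be the largest estimated value of a t-chain of cost at most b that starts at u instead of s. Such a chain either ends at once or begins with a hop. Hence

$$F(u,b)=\max\Big\{\max_{|W|\le\min(t-1,b)}\hat g_W(u),\ \ \max_{\substack{x\in C\\ |C|\le\min(t,b)}}\hat w_C(u,x)\,F(x,b-|C|)\Big\}.\tag{6}$$

Each hop costs at least one, so the table can be filled in increasing order of b.

**Algorithm 1** Chain Selection.

```
Input: G, R, T, k, t, ε, δ
Output: B
η ← ε / (3(k+1))
Compute the estimates of Section 4.3 with accuracy η
for b = 0 to k do
    Compute F(u,b) by Eq. (6) for every u in V ∪ {s}
end for
Trace back a chain attaining F(s,k)
return its support B
```

**Theorem 2.** *For every BRCM instance, every integer t ≥ 1 and all ε, δ ∈ (0,1), Algorithm 1 returns a set B with |B| ≤ k such that, with probability at least 1−δ,*

$$f(B)\ \ge\ (1-\varepsilon)\,(t+1)^{-3k/t}\cdot\mathrm{OPT}.$$

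**Proof.** The returned chain 𝒞 has cost at most k, so |B| ≤ k. Assume that all estimates are accurate. Let 𝒞* be the chain that Lemma 3 gives for an optimal boost set. Both values are products of at most k+1 factors, and the estimated value of 𝒞 is at least that of 𝒞*. By Lemmas 2 and 3,

$$f(B)\ge\operatorname{val}(\mathcal C)\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{k+1}\operatorname{val}(\mathcal C^*)\ge(1-\varepsilon)(t+1)^{-3k/t}\,\mathrm{OPT}.\qquad\square$$

**Theorem 3.** *Algorithm 1 runs in time (n+1)^{t+1} times a polynomial in the input size, 1/ε and log(1/δ). The polynomial does not depend on t.*

**Proof.** It computes at most 2(n+1)^{t+1} estimates, each in polynomial time. For each b, the recurrence uses every estimate at most once. Each table entry is a product of at most k+1 estimated factors. □

**Corollary 1.** *For every γ ∈ (0,1/2], BRCM has a randomized algorithm with ratio e^{−γk} whose running time is the input size raised to the power O(γ^{−1} log γ^{−1}).*

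**Proof.** Choose t = O(γ^{−1} log γ^{−1}) with 3 ln(t+1)/t ≤ γ/2, and let ε = γ/4. The ratio in Theorem 2 is then at least e^{−γ/2}·e^{−γk/2} ≥ e^{−γk}. □

The guarantee of [1] need not be given up. Run its algorithm as well, estimate the values of the two outputs by Lemma 6, and return the better one. Up to a factor 1−ε, the result has both the ratio (1) and the ratio of Theorem 2.

## 5. Seed selection

We now let the seeds vary.

**Problem 1.** Given G, R, a seed price c_1 > 0, a boost price c_2 > 0 and a budget K ≥ 0, maximize f_R(T,B) subject to c_1|T| + c_2|B| ≤ K.

Only the first factor of a chain depends on T, because s has no incoming edges. This allows us to choose the seeds greedily.

**Theorem 4.** *Let (T\*,B\*) be optimal for Problem 1. For every t ≥ 1, within a time bound of the form in Theorem 3, one can find a feasible pair (T,B) such that, with probability at least 1−δ,*

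$$f_R(T,B)\ge(1-1/e-\varepsilon)\,(t+1)^{-3|B^*|/t}\,f_R(T^*,B^*).$$

**Proof.** Use estimates of accuracy η = ε/(4(n+1)). The first factor of a chain is w_C(s,x) or g_W(s). Regard it as a function φ of T. It is an expectation of coverage functions, so it is monotone and submodular, and φ(∅) = 0.

For each such φ and each 1 ≤ a ≤ n, build T_0 = ∅, T_1, …, T_a by repeatedly adding the node that maximizes the estimated value of φ. Let φ* be the maximum of φ over sets of at most a nodes. Each step loses at most 2ηφ* against the exact greedy step. The usual argument [4] therefore gives

$$\varphi^*-\varphi(T_{i+1})\le(1-1/a)\big(\varphi^*-\varphi(T_i)\big)+2\eta\varphi^*,$$

and hence φ(T_a) ≥ (1−1/e−ε/2)φ*. For a = 0 take the empty seed set.

For each pair 0 ≤ a, b ≤ n with c_1a + c_2b ≤ K, evaluate F(s,b) by (6), using the estimate of φ(T_a) for each first factor φ. Take the chain of largest estimated value over all these pairs. Return its support together with the seed set of its first factor. This solution is feasible. The number of estimates has grown by a polynomial factor, so all are accurate with probability at least 1−δ after suitable repetition.

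Apply Lemma 3 to B* with seed set T*. Replacing T* by the greedy set of size |T*| multiplies the value of the resulting chain by at least 1−1/e−ε/2. This chain is among the candidates. Estimation loses at most a further factor ((1−η)/(1+η))^{n+1} ≥ 1−ε/2. Lemma 2, applied with the returned seed set, completes the proof. □

When B* is empty, the ratio is 1−1/e−ε, as for the seed selection problem in [1].

## 6. Conclusion

On every network, the boosted spread is captured by a chain of small boost sets up to a factor (t+1)^{3k/t}, and a nearly best chain can be found by dynamic programming. Thus the ratio e^{−γk} is achievable in polynomial time for every fixed γ > 0. Under the assumption of Theorem 1(a), no ratio subexponential in k, in the sense stated there, is achievable. The algorithm extends to the joint choice of seeds and boost nodes.

Our results are theoretical, and we make no claim about practical running times. Two questions remain. First, Corollary 1 and Theorem 1(c) differ by a factor log(1/γ) in the exponent of the running time. Second, our hard instances have edges with p = 0 < p'. Better ratios may be possible when p'/p is bounded, as in the experiments of [1].

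## Appendix A. Proof of Theorem 1(d)

Feige [12] showed that, for every constant α < 1/e, it is NP-hard to distinguish complete from α-sound coverage instances. Take α = 1/3. By duplicating elements, assume that N ≥ d and that N exceeds a sufficiently large constant.

Use the construction of Theorem 1 with

$$\rho=1-(1-1/N)^{\lceil\ln N\rceil},\qquad x=(1-\rho)^N,\qquad L=\lceil x^{-11/12}\rceil .$$

Since 1/4 ≤ (1−1/N)^N ≤ 1/e, we have 1/(4N²) ≤ x ≤ 1/N. So the construction has polynomial size, and N^{11/12} ≤ k = dL ≤ 2x^{−2}.

A complete instance has OPT = (1−x)^L ≥ 1−2x^{1/12} ≥ 1−ζ. In a sound instance, every feasible set leaves at least L/9 copies with c_j ≤ 5N/6. Therefore

$$\mathrm{OPT}\le(1-x^{5/6})^{L/9}\le\exp(-x^{-1/12}/9)\le\exp\big(-(k/2)^{1/24}/9\big)\le\exp(-k^{1/25}).\qquad\square$$

## Appendix B. Estimation by sampling

**Lemma 7.** *Suppose a number Λ with 0 < Λ ≤ OPT is given. Then Theorem 2 holds without Lemma 6, with each estimate computed from (|R|/Λ)·poly(k, log n, 1/ε, log(1/δ)) sampled graphs.*

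**Proof.** Keep η = ε/(3(k+1)), and put λ = ηΛ/((k+1)|R|) and τ = ηλ/(k+1)³. We first show that factors smaller than τ can be discarded. Follow the proof of Lemma 3 for an optimal B.

Call y *heavy* if its term in (5) is at least ηf(B)/(k+1). The heavy terms sum to at least (1−η)f(B). Every heavy y has q(y) ≥ λ and g_W(y)/|R| ≥ λ ≥ τ.

Call x ∈ B *relevant* if some heavy node lies in its batch or a later one. For such x, (3) gives H_{A(x)} ≥ λ. By Lemma 5, h_{A(x)}(x) ≥ λ/(k+1)². The terms of (4) with hop probability below τ therefore sum to at most (k+1)τ ≤ η·h_{A(x)}(x). Deleting them preserves (4) up to a factor 1/(1−η). Moreover, every y in that sum is s or relevant.

Repeat the induction over the relevant nodes, using only hops of probability at least τ. Each ratio P_j/P_{j−1} grows by at most a factor 1/(1−η). We obtain a chain of cost at most k and value at least (1−η)^{k+1}(t+1)^{−3k/t}·OPT, in which all hop probabilities and g_W(x_ℓ)/|R| are at least τ.

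Each w_C(u,x) and each g_W(u)/|R| is the mean of a random variable in [0,1] that can be read from one sampled graph. Let Q be the number of these quantities needed in (6), so that log Q = O(k log(n+1)). Average O(τ^{−1}η^{−2} log(Q/δ)) samples for each, and replace any average below τ/2 by zero.

By Chernoff bounds, with probability at least 1−δ, all means of at least τ/4 have averages with relative error at most η, and all smaller means are replaced by zero. Then no estimate exceeds 1+η times its true value. Each factor of the chain above is estimated at no less than 1−η times its true value. The proof of Theorem 2 now applies, with total loss

$$\frac{(1-\eta)^{2(k+1)}}{(1+\eta)^{k+1}}\ge1-3(k+1)\eta=1-\varepsilon.\qquad\square$$

## References

[1] Y. Zhang, W. Yang, D.-Z. Du, Rumor correction maximization problem in social networks, Theor. Comput. Sci. (2021), doi:10.1016/j.tcs.2021.02.014.

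[2] Y. Lin, W. Chen, J.C.S. Lui, Boosting information spread: an algorithmic approach, IEEE Trans. Comput. Soc. Syst. 5 (2) (2018) 344–357.

[3] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: KDD, 2003, pp. 137–146.

[4] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions—I, Math. Program. 14 (1978) 265–294.

[5] C. Borgs, M. Brautbar, J. Chayes, B. Lucier, Maximizing social influence in nearly optimal time, in: SODA, 2014, pp. 946–957.

[6] W. Lu, W. Chen, L.V.S. Lakshmanan, From competition to complementarity: comparative influence diffusion and maximization, Proc. VLDB Endow. 9 (2) (2015) 60–71.

[7] X. Ke, A. Khan, M. Al Hasan, R. Rezvansangsari, Reliability maximization in uncertain graphs, IEEE Trans. Knowl. Data Eng. 34 (2) (2022) 894–913.

[8] A. Bhaskara, A. Crane, S. Jain, M.M.H.U. Mazumder, B.D. Sullivan, P. Yalamanchili, Optimizing information access in networks via edge augmentation (also titled Optimizing probabilistic propagation in graphs by adding edges), arXiv:2407.02624, 2024.

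[9] W. Feng, Y. Fu, H. Guo, Approximating two-terminal network reliability, arXiv:2608.02523, 2026.

[10] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Camb. Philos. Soc. 56 (1960) 13–20.

[11] J. van den Berg, H. Kesten, Inequalities with applications to percolation and reliability, J. Appl. Probab. 22 (1985) 556–569.

[12] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (4) (1998) 634–652.

[13] P. Manurangsi, Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem), in: SODA, 2020; arXiv:1910.11850.

[14] M.R. Fellows, D. Hermelin, F. Rosamond, S. Vialette, On the parameterized complexity of multiple-interval graph problems, Theor. Comput. Sci. 410 (2009) 53–61.
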